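\documentclass{article}

\usepackage[margin=3.5cm]{geometry}
\usepackage[british]{babel}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\card}[1]{\lvert #1 \rvert}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\btrees}[1]{\mathfrak{B}(#1)}
\newcommand{\deft}[1]{\textbf{\boldmath #1}}

\title{Short proofs for\\ order preserving hierarchical clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bakkelund introduced an objective function for hierarchical clustering of ordered
data, and proved that the associated cost can be approximated within a factor
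$O(\log^{3/2} n)$ in polynomial time. That proof constructs a balanced cut inside
an optimal tree, and relies on a semidefinite programming algorithm for directed
sparsest cut. We give a self-contained proof that needs neither: a sum over
prefixes replaces the balanced cut, and sorting replaces the semidefinite program.
The resulting factor is $12 \ln n$, and a further short argument lowers it to the
constant $64/3$. We also derive Bakkelund's theorem that optimal trees over a
partial order are order preserving from a single identity.
\end{abstract}

\section{Introduction}

When the data to be clustered carry an order relation, one would like the clusters
to inherit it. \citet{Bakkelund} turns this wish into an optimisation problem by
adding an antisymmetric term to the objective of \citet{Dasgupta}.

The headline result of that paper is an \emph{approximation theorem}. Recursive use
of an $\alpha$-approximate directed sparsest cut on $n$ elements gives a tree whose
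cost is within a factor $\frac{27}{2}\alpha\log n$ of the optimum
\citep[Theorem~31]{Bakkelund}. With the cut algorithm of \citet{ACMM}, this is a
polynomial time $O(\log^{3/2} n)$-approximation. The objective itself is justified
by an \emph{optimality theorem}: for a partial order, the trees maximising the
antisymmetric term are order preserving \citep[Theorem~15]{Bakkelund}. We prove
both theorems from the definitions, without using any external result.

\medskip
\noindent This article contributes the following:
\begin{itemize}
\item A proof of the approximation theorem, with the factor $6\alpha\ln n$, in
  which no balanced cut is constructed (Theorem~\ref{thm:log}).
\item The observation that, for the weights in question, $\alpha=2$ is achieved by
  sorting (Lemma~\ref{lemma:sort}). These two items make up the whole proof of the
  polynomial time guarantee.
\item A proof of the optimality theorem by one identity (Theorem~\ref{thm:order}).
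\item As a supplement, a constant factor guarantee for the same algorithm
  (Theorem~\ref{thm:constant}). An improved bound is listed as a research topic in
  \citep[\S 8]{Bakkelund}.
\end{itemize}

\subsection{Motivating use case}\label{section:motivation}

In Bakkelund's application, the elements are machine parts, $a<b$ says that $a$ is
a component of $b$, and a cluster should gather interchangeable parts. Suppose that
the design $c<d$ is a copy of the design $a<b$. The desired clusters are then
$\{a,c\}$ and $\{b,d\}$, in that order.

The dependence on semidefinite programming is a practical obstacle here. Finding no
implementation of the cut algorithm, \citet[\S\S 7--8]{Bakkelund} had to compute
exact cuts, and was confined to small instances. The cut used below takes a few
lines to implement.

\subsection{Related work}

The proof of the approximation theorem in \citep{Bakkelund} has three parts. The
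first, Lemma~32 there, adapts \citep[Lemma~11]{Dasgupta}. It follows a path of
largest children through the optimal tree, collects the subtrees falling off to
either side, and shows that a stopping rule yields a balanced and correctly oriented
cut. The second is the induction of \citep[Theorem~12]{Dasgupta}. The third is the
$O(\sqrt{\log n})$-approximation of \citet{ACMM}, which builds on the work of
\citet{ARV}. We keep Dasgupta's induction, written out in full, and dispense with
the other two parts.

In place of the first part we use two facts about linear arrangements. One is the
standard identity between the total length of the arcs and the sum of the prefix
cuts; see \citep{LeightonRao} for the use of recursive cuts in arrangement problems.
The other is that the distance between two leaves is at most the size of their join.
This appears in the hardness proof of \citet{CC} and in
\citep[Theorem~11]{Bakkelund}, but is not used in either paper to analyse the
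algorithm.

In place of the third part we use an idea from the theory of tournaments.
\citet{Fradkin} showed that sorting by degree minimises the cutwidth of a
tournament. \citet[\S 3]{BPP} extended this to fractional tournaments, and obtained
approximations for other weights by dividing $w(x,y)$ by $w(x,y)+w(y,x)$.
Lemma~\ref{lemma:sort} is their argument, applied to cut density. What we add is the
observation that it applies to Bakkelund's weights, for which this sum always lies
in $[2,4]$.

For symmetric weights, \citet{CC} and \citet{CKMM} proved that recursive sparsest
cut is an $O(\alpha)$-approximation, and \citet{TA} recently carried the former
analysis over to other objectives. Charikar and Chatziafratis average over the cuts
that separate one small cluster of the optimal tree from the rest, and charge the
result to a range of levels of that tree. With directed weights, such a cut may
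contain arcs that the optimal tree does not pay for. Cohen-Addad et al.\ combine a
balanced cut with a truncated charge on each edge. Our Theorem~\ref{thm:log} uses
neither device, while the supplementary Theorem~\ref{thm:constant} borrows the
truncated charge.

For the optimality theorem, the idea of exchanging a reversed pair is Bakkelund's.
The original proof follows the exchange through an auxiliary weighted graph whose
edges are divided into five classes. We compute the gain directly, and factorise it
as in the classical proof of the rearrangement inequality \citep[Chapter~X]{HLP}.

\subsection{Layout of the article}

Section~\ref{section:background} fixes the notation, and Section~\ref{section:g}
proves the optimality theorem. Section~\ref{section:approx}, which is independent of
Section~\ref{section:g}, proves the approximation theorem and then strengthens it.
Section~\ref{section:summary} concludes.

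\subsection{Background}\label{section:background}

Throughout, $X$ is a set of $n\ge2$ elements. A \deft{split} of $S\subset X$ is an
ordered pair $(A,B)$ of non-empty sets partitioning $S$. Splitting $X$ repeatedly
until only singletons remain gives an \deft{oriented binary tree}, and $\btrees{X}$
is the set of these trees. Nodes are subsets of $X$. We write $S\mapsto(A,B)$ when
the node $S$ has left child $A$ and right child $B$, and $T[S]$ for the subtree
rooted at $S$. The \deft{join} $x\lor y$ is the smallest node containing $x$ and
$y$, and its cardinality is written $\card{T[x\lor y]}$.

Reading the leaves of $T$ from left to right gives a linear order $\le_T$ on $X$.
Every node is an interval in this order, so
\begin{equation}\label{eqn:interval}
  x\le_T z\le_T y \quad\Longrightarrow\quad z\in x\lor y .
\end{equation}
Given a partial order $\le$ on $X$, the tree $T$ is \deft{order preserving} if none
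of its splits $(A,B)$ has $x\in B$ and $y\in A$ with $x\le y$. In other words, there
is no pair with $x<y$ and $y<_T x$.

\subsubsection{The objective function}

An \deft{ordered similarity space} $(X,s,\omega)$ consists of a symmetric function
$s:X\times X\to[0,1]$ and an arbitrary function $\omega:X\times X\to[0,1]$. Put
\[
  g(x,y)=\omega(x,y)-\omega(y,x), \qquad f=1-s+g .
\]
For any real function $w$ on $X\times X$, let
$w(A,B)=\sum_{(a,b)\in A\times B}w(a,b)$, and consider
\begin{equation}\label{eqn:objective}
  \sum_{x<_T y}\card{T[x\lor y]}\,w(x,y)
  \ =\ \sum_{S\mapsto(A,B)}\card{S}\,w(A,B).
\end{equation}
This quantity is called $\val_w(T)$ when it is to be maximised, and $\cost_w(T)$
when it is to be minimised. Bakkelund's objective is $\val_f$, and $\val_g$ is the
part of it that depends on the order.

\section{Optimality on partially ordered data}\label{section:g}

In this section, $\le$ is a partial order on $X$ and $\omega$ is its indicator
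function. A bijection $\phi:X\to X$ turns a tree $T$ into a tree $\phi(T)$ of the
same shape, by relabelling the leaves.

\begin{theorem}\label{thm:order}
  If $T\in\btrees{X}$ is not order preserving, then some bijection $\phi:X\to X$
  makes $\phi(T)$ order preserving and satisfies $\val_g(\phi(T))>\val_g(T)$. Hence
  every tree maximising $\val_g$ is order preserving.
\end{theorem}

\begin{proof}
  For $x<_T y$, put $K(x,y)=\card{T[x\lor y]}$ and $K(y,x)=-K(x,y)$. As $g$ is
  antisymmetric too, $\val_g(T)$ is the sum of $K(x,y)g(x,y)$ over the unordered
  pairs $\{x,y\}$. Choose $a<b$ with $b<_T a$, and let $T'$ be $T$ with the labels
  $a$ and $b$ exchanged. Only the terms of the pairs $\{a,b\}$, $\{a,z\}$ and
  $\{b,z\}$ change, and
  \[
    \val_g(T')-\val_g(T)\ =\ 2K(b,a)
    +\sum_{z\ne a,b}\big(K(b,z)-K(a,z)\big)\big(g(a,z)-g(b,z)\big).
  \]
  By~\eqref{eqn:interval}, the join $x\lor z$ can only grow as $x$ moves away from
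  $z$. So, as $x$ runs from left to right, $K(x,z)$ is positive and non-increasing
  before $z$, and negative and non-increasing after $z$. Thus $K(b,z)\ge K(a,z)$.
  Also $g(a,z)\ge g(b,z)$, because $b\le z$ implies $a\le z$, and $z\le a$ implies
  $z\le b$.

  The exchange therefore gains at least $2K(b,a)>0$. There are finitely many
  labellings, so repeated exchanges end in an order preserving tree, and $\phi$ is
  their composition.
\end{proof}

\section{Approximation}\label{section:approx}

We return to an arbitrary ordered similarity space $(X,s,\omega)$. After recalling
the minimisation problem, we analyse the recursive algorithm for any cut procedure,
and then supply one.

\subsection{Duality}

The approximation theorem concerns $\cost_{f_d}$, where
\[
  f_d\ =\ 2-f\ =\ 1+s-g\ \ge\ 0 .
\]
The identity $3\card{S}\card{A}\card{B}=\card{S}^3-\card{A}^3-\card{B}^3$ telescopes
over the splits of a tree, so~\eqref{eqn:objective} gives
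$\val_f(T)+\cost_{f_d}(T)=\frac23(n^3-n)$. The minimisers of $\cost_{f_d}$ are thus
the maximisers of $\val_f$, as in \citep[\S 6.1]{Bakkelund}.

\subsection{Approximation algorithm}

\begin{definition}
  Let $w:X\times X\to[0,\infty)$ and $\alpha\ge1$. The \deft{density} of a split is
  \[
    \rho_w(A,B)=\frac{w(A,B)}{\card{A}\card{B}} .
  \]
  A split $(A,B)$ of $S$ is \deft{$\alpha$-sparsest} if
  $\rho_w(A,B)\le\alpha\,\rho_w(P,Q)$ for all splits $(P,Q)$ of $S$. The algorithm
  \textsc{MakeTree} builds a tree from the root $X$ downwards, choosing an
  $\alpha$-sparsest split of every node that is not a singleton.
\end{definition}

With $w=f_d$ and $T^*$ optimal, the next theorem is \citep[Theorem~31]{Bakkelund}
with $6$ in place of $27/2$. The idea is to compare each split made by the algorithm
with all the prefixes of $\le_{T^*}$ at once.

\begin{theorem}\label{thm:log}
  Let $w\ge0$, and let $T$ be built by \textsc{MakeTree} from $\alpha$-sparsest
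  splits. Then, for every $T^*\in\btrees{X}$,
  \[
    \cost_w(T)\ \le\ 6\alpha\ln n\cdot\cost_w(T^*).
  \]
\end{theorem}

\begin{proof}
  Let $C(S)$ be the amount that $T^*$ pays for the pairs inside $S$:
  \[
    C(S)=\sum_{x,y\in S,\ x<_{T^*}y}\card{T^*[x\lor y]}\,w(x,y).
  \]
  We show by induction that $\cost_w(T[S])\le6\alpha\,C(S)\ln\card{S}$ for every
  node $S$ of $T$. The case $S=X$ is the theorem, and at a leaf both sides vanish.

  Let $S\mapsto(A,B)$ have density $\rho$, and put $r=\card{S}$ and
  $m=\max\{\card{A},\card{B}\}$. List $S$ as $x_1<_{T^*}\dots<_{T^*}x_r$, and let
  $P_k=\{x_1,\dots,x_k\}$. A pair $(x_i,x_j)$ with $i<j$ crosses exactly $j-i$ of
  the splits $(P_k,S\setminus P_k)$, and $j-i\le\card{T^*[x_i\lor x_j]}$
  by~\eqref{eqn:interval}. Since $(A,B)$ is $\alpha$-sparsest,
  \[
    \rho\,\frac{r^3-r}{6}
    \ =\ \sum_{k=1}^{r-1}\rho\,k(r-k)
    \ \le\ \alpha\sum_{k=1}^{r-1}w(P_k,S\setminus P_k)
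    \ \le\ \alpha\,C(S).
  \]
  Using $mr\le r^2-1$, the split of $S$ therefore costs
  \[
    \rho\,rm(r-m)
    \ \le\ 6\alpha\,C(S)\,\frac{m(r-m)}{r^2-1}
    \ \le\ 6\alpha\,C(S)\Big(1-\frac mr\Big)
    \ \le\ 6\alpha\,C(S)\ln\frac rm .
  \]
  By induction, and since $C(A)+C(B)\le C(S)$, the subtrees $T[A]$ and $T[B]$
  together cost at most $6\alpha\,C(S)\ln m$. The two bounds add up to
  $6\alpha\,C(S)\ln r$.
\end{proof}

\subsection{Directed cuts by sorting}

It remains to find the splits. Up to a factor of two, $f_d$ is a constant minus an
antisymmetric function, and for such weights a sparsest split can be written down.

\begin{definition}
  Let $h=g/(1+s)$, and let $S\subset X$ have $r\ge2$ elements. The \deft{score} of
  $x\in S$ is $\sigma(x)=\sum_{y\in S}h(x,y)$. List $S$ as $y_1,\dots,y_r$ by
  non-increasing score, and choose $k\in\{1,\dots,r-1\}$ maximising
  \begin{equation}\label{eqn:ratio}
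    \frac{\sigma(y_1)+\dots+\sigma(y_k)}{k(r-k)},
  \end{equation}
  with all ties broken arbitrarily. We call
  $(\{y_1,\dots,y_k\},\{y_{k+1},\dots,y_r\})$ a \deft{sorted split} of $S$.
\end{definition}

\begin{lemma}\label{lemma:sort}
  A sorted split is $2$-sparsest for $f_d$.
\end{lemma}

\begin{proof}
  Put $p=1-h\ge0$. Then $f_d=(1+s)p$, so $p\le f_d\le2p$. Let $(P,Q)$ be any split
  of $S$. Since $h$ is antisymmetric, $h(P,P)=0$. Hence $h(P,Q)=h(P,S)$, and
  \[
    \rho_p(P,Q)\ =\ 1-\frac{\sum_{x\in P}\sigma(x)}{\card{P}\card{Q}} .
  \]
  For a fixed $\card{P}$, this is least when $P$ holds the highest scores. A sorted
  split $(A,B)$ thus minimises $\rho_p$, and
  \[
    \rho_{f_d}(A,B)\le2\rho_p(A,B)\le2\rho_p(P,Q)\le2\rho_{f_d}(P,Q).\qedhere
  \]
\end{proof}

\begin{corollary}\label{cor:main}
  With sorted splits, \textsc{MakeTree} runs in polynomial time and minimises
  $\cost_{f_d}$ within a factor $12\ln n$, and in particular within
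  $O(\log^{3/2}n)$.
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:log} with $w=f_d$ and $\alpha=2$. There are $n-1$ splits,
  each found with $O(n^2)$ arithmetic operations and comparisons. Every sum involved
  has at most $n^2$ terms $h(x,y)$, so for rational input all numbers have
  polynomial length.
\end{proof}

This completes the proof of the approximation theorem.

\begin{example}
  Take the parts $a<b$ and $c<d$ of Section~\ref{section:motivation}. Let $\omega$
  be the indicator function of the order, let $s(a,c)=s(b,d)=1$, and let all other
  pairs have similarity zero. The scores of $a,c,b,d$ are $1,1,-1,-1$,
  and~\eqref{eqn:ratio} takes the values $\frac13,\frac12,\frac13$. The first split
  is the desired one, $(\{a,c\},\{b,d\})$.
\end{example}

\subsection{Removing the logarithm}

Nothing above depends on this subsection. If we select one good prefix instead of
summing over all of them, the truncated charge of \citet{CKMM} carries over to
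directed weights.

\begin{theorem}\label{thm:constant}
  In the setting of Theorem~\ref{thm:log},
  $\cost_w(T)\le\frac{32}{3}\alpha\,\cost_w(T^*)$. In particular, the algorithm of
  Corollary~\ref{cor:main} minimises $\cost_{f_d}$ within a factor $64/3$.
\end{theorem}

\begin{proof}
  For $S\subset X$, put
  \[
    \Phi(S)=\sum_{x,y\in S,\ x<_{T^*}y}
    \min\big\{\card{S},\,2\card{T^*[x\lor y]}\big\}\,w(x,y).
  \]
  Let $S\mapsto(A,B)$ in $T$, with $r$, $m$ and $x_1,\dots,x_r$ as in the proof of
  Theorem~\ref{thm:log}. Set $i=\lceil r/4\rceil$ and $j=r+1-i$, so that
  $j-i+1\ge(r+1)/2>1$. By~\eqref{eqn:interval}, the join $N$ of $x_i$ and $x_j$ in
  $T^*$ has more than $r/2$ elements. Let $u$ be the last leaf of the left child of
  $N$, and $v$ the first leaf of its right child. Define
  \[
    P=\{x\in S \mid x\le_{T^*}u\},\qquad Q=\{y\in S \mid v\le_{T^*}y\}.
  \]
  These sets partition $S$. As $x_i\in P$ and $x_j\in Q$, each has at least $r/4$
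  elements, so $\card{P}\card{Q}\ge3r^2/16$.

  For $(x,y)\in P\times Q$, the join of $x$ and $y$ in $T^*$ contains $u$ and $v$,
  and hence contains $N$. The coefficient of $w(x,y)$ is therefore $r$ in $\Phi(S)$,
  while it is at most $m$ in $\Phi(A)+\Phi(B)$. No pair has a larger coefficient in
  $\Phi(A)+\Phi(B)$ than in $\Phi(S)$. Consequently,
  \begin{align*}
    r\,w(A,B)
    &\ \le\ \alpha\,rm(r-m)\,\frac{w(P,Q)}{\card{P}\card{Q}}
     \ \le\ \frac{16\alpha}{3}\,(r-m)\,w(P,Q)\\
    &\ \le\ \frac{16\alpha}{3}\big(\Phi(S)-\Phi(A)-\Phi(B)\big).
  \end{align*}
  Summing over the splits of $T$ gives
  $\cost_w(T)\le\frac{16}{3}\alpha\,\Phi(X)\le\frac{32}{3}\alpha\,\cost_w(T^*)$.
\end{proof}

\begin{remark}
  Like Bakkelund's guarantee, the factors $12\ln n$ and $64/3$ refer to
  $\cost_{f_d}$. They are not ratios for $\val_f$, or for Dasgupta's $\cost_s$.
  Indeed, if $g=0$, then $1\le f_d\le2$, and every tree is within a factor two of
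  the optimum. The guarantees matter when the order is strong, since $f_d$ vanishes
  on pairs with $s=0$ and $g=1$, and the optimal cost may then be arbitrarily small.
\end{remark}

\section{Summary and future work}\label{section:summary}

The approximation theorem follows from a sum over prefixes and a sort, and the
optimality theorem from a sum of products of non-negative factors. The sorting
algorithm also turns out to have a constant performance guarantee. Two questions
remain:
\begin{itemize}
\item We have not optimised the factor $64/3$. What is the best ratio attainable for
  $\cost_{f_d}$ in polynomial time?
\item A sorted split sees the similarity only through the denominator $1+s$. Our
  bounds persist if it is replaced by any split of no greater $f_d$-density, such as
  one found from it by local search. How well does this combination cluster large
  sets of machine parts?
\end{itemize}

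\end{document}
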